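# Ideals versus Radicals in the Computation of Polynomial Loop Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial invariants of a loop with update map $F$ can be checked by generating ideals from $\mathbf g,\ \mathbf g\circ F,\ \mathbf g\circ F^2,\dots$ until nothing new appears. Müller-Olm and Seidl stop when the ideals stabilize. Bayarmagnai, Mohammadi and Prébet stop when their radicals do. We measure the worst-case saving, for complex coefficients, a fixed number $n$ of variables and growing degree.

With ideals, the worst-case number of iterations is a tower of exponentials of height between $n-10$ and $n-1$. With radicals, the height is $n/2+O(1)$. The upper bound for ideals holds for every polynomial map and replaces an Ackermannian bound. Our lower-bound examples have cyclotomic coefficients, and the radical criterion stops on them at once. A variant with rational coefficients reaches height $\lfloor (n-11)/2\rfloor$.

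## 1 Introduction

A polynomial invariant of a loop is a polynomial that vanishes at every state the loop reaches. Let $F=(f_1,\dots,f_n)$ be a polynomial map and $\mathbf g$ a finite sequence of polynomials. The members of $\mathbf g$ are invariants of the iteration of $F$ from $\mathbf a$ exactly when the following loop never terminates:

> $\mathbf x=\mathbf a$
> **while** $\mathbf g(\mathbf x)=0$ **do** $\mathbf x\leftarrow F(\mathbf x)$

The algorithm InvariantSet of Bayarmagnai, Mohammadi and Prébet [1, Algorithm 1] computes the set of all such $\mathbf a$, and their other algorithms are built on it. It adds the polynomials $\mathbf g\circ F^j$ one round at a time, and stops when the new ones lie in the radical of the ideal generated so far. The earlier method of Müller-Olm and Seidl [12] waits until they lie in the ideal itself. The passage to radicals is presented in [1] as an improvement, but the gain is not quantified. This paper quantifies it.

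We first fix some notation. Let $A=\mathbb C[x_1,\dots,x_n]$, and let $\sigma$ be the endomorphism $f\mapsto f\circ F$ of $A$. An *input of degree at most $d$* is a pair $(F,\mathbf g)$ whose polynomials all have degree at most $d$, where $d\ge2$. We write $X=\mathbf V(\mathbf g)$ and exclude the trivial cases $X=\emptyset$ and $X=\mathbb C^n$. Put $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. In bounds involving degrees, the constants in $O(\cdot)$ depend only on $n$.

**Definition 1.1.** Let $I_j=\langle \mathbf g,\mathbf g\circ F,\dots,\mathbf g\circ F^j\rangle$. The *stopping times* of $(F,\mathbf g)$ are
$$N_{\rm id}=\min\{j\mid I_j=I_{j+1}\},\qquad N_{\rm rad}=\min\{j\mid \sqrt{I_j}=\sqrt{I_{j+1}}\}.$$

Thus $N_{\rm rad}$ is the number of iterations of InvariantSet, and $N_{\rm id}$ is the number of iterations under the older criterion.

**Our contributions.**

1. For $n\ge11$ and all large $d$, we construct inputs of degree at most $d$ over cyclotomic fields with
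$$N_{\rm rad}=0\qquad\text{and}\qquad N_{\rm id}\ge\exp_{n-10}(cd),$$
where $c>0$ depends only on $n$ (Theorem 3.7). This is the main result.

2. We prove that $N_{\rm id}\le\exp_{\dim X}(d^{O(1)})$ for every input (Theorem 2.4). The height in (1) is therefore optimal up to an additive constant.

3. We deduce that over $\mathbb C$ the radical criterion halves the height of the worst-case tower, up to an additive constant (Corollary 4.1). Over $\mathbb Q$ we obtain $N_{\rm rad}=0$ and $N_{\rm id}\ge\exp_{\lfloor(n-11)/2\rfloor}(cd)$ for $n\ge13$ (Proposition 4.3). We do not separate the two worst cases over $\mathbb Q$.

**Related works.** A chain of ideals constrained only by the degrees of its generators can have Ackermannian length [11]. Loops with several update maps lead to an Ackermann-complete problem [5]. For a single map, the extended version of [1] records the Ackermannian bound as the best general one [2, Remark 3].

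Better bounds are known under assumptions on $F$. Novikov and Yakovenko [13] obtain a tower bound for maps that preserve the dimension of subvarieties, and [5] gives a primitive recursive bound for invertible updates. Theorem 2.4 also covers maps that contract subvarieties. To our knowledge, neither a primitive recursive bound on $N_{\rm id}$ for all maps nor a worst-case separation of the two criteria was known.

The comparison needs an upper bound on $N_{\rm rad}$, which we prove as an auxiliary statement (Proposition 2.5). The proof is a quantitative form of the return-time argument of [4], and is close in spirit to [13, 14].

The construction borrows three ideas. Nested counters are a classical source of lower bounds, as in [10]. Computing in registers that already hold other data, and restoring them afterwards, comes from Ben-Or and Cleve [6] and from catalytic computation [7]. Conjugation by a monomial map produces exponentially large powers; Cantat and Cornulier [8] use this to study distortion in Cremona groups. We combine these ideas so that each new exponential costs only one variable.

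## 2 Bounding the stopping times

We begin by expressing both stopping times in terms of executions. A *run of length $T\ge1$* over a commutative $\mathbb C$-algebra $R$ is a point $\mathbf a\in R^n$ such that $\mathbf g(F^t(\mathbf a))=0$ for $0\le t<T$ and $\mathbf g(F^T(\mathbf a))\ne0$.

**Lemma 2.1.** *$N_{\rm id}$ is the greatest length of a run over any commutative $\mathbb C$-algebra, and $N_{\rm rad}$ is the greatest length of a run over $\mathbb C$. The value is $0$ if there is no such run.*

*Proof.* A run of length $T$ shows that $I_{T-1}\ne I_T$. Conversely, if $I_{T-1}\ne I_T$, then $(x_1,\dots,x_n)$ is such a run over $A/I_{T-1}$. A run of length $T$ over $\mathbb C$ exists if and only if $\mathbf V(I_{T-1})\ne\mathbf V(I_T)$. Finally,
$$I_{j+1}=I_0+\sigma(I_j)A,\qquad \mathbf V(I_{j+1})=X\cap F^{-1}(\mathbf V(I_j)),$$
so each chain is constant after its first repetition. ∎

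The degree of a variety is the sum of the degrees of its irreducible components. We use Bézout's inequality and two standard facts about a variety $V\subseteq\mathbb C^n$ (see [9]). First, $V$ is the zero set of $n+1$ polynomials of degree at most $\deg V$. Second, the closure of its image under a map of degree at most $\delta$ has degree at most $\delta^n\deg V$.

For a proper nonzero ideal $J$ and a prime $\mathfrak p$, let $m_{\mathfrak p}$ be the length of the largest submodule of finite length of $(A/J)_{\mathfrak p}$. It is nonzero exactly when $\mathfrak p$ is associated to $A/J$. The *arithmetic degree* of $J$ is $\operatorname{adeg}J=\sum_{\mathfrak p}m_{\mathfrak p}\deg\mathbf V(\mathfrak p)$.

A homogeneous ideal of $\mathbb C[x_0,\dots,x_n]$ generated in degree at most $D$ has regularity $\mathrm{reg}\le(2D)^{2^{n-1}}$. Its primes of projective dimension $r$ contribute at most $\mathrm{reg}^{\,n-r}$ to its arithmetic degree [3, Theorem 3.7 and Proposition 3.6]. Homogenizing a set of generators, we obtain
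$$\operatorname{adeg}J\le D^{O(1)}\quad\text{whenever $J$ is generated in degree at most $D$, with $D\ge 2$.}\tag{1}$$

### 2.1 The ideal criterion

The next lemma is an effective statement of Artin–Rees type.

**Lemma 2.2.** *Let $J$ be a proper nonzero ideal generated in degree at most $D$, where $D\ge2$.*

*(a) If a submodule $Q$ of $A/J$ is killed by a power of an ideal $\mathfrak b$, then it is killed by $\mathfrak b^{\operatorname{adeg}J}$.*

*(b) Let $J'\supseteq J$ be an ideal and $\Sigma=\operatorname{Supp}(J'/J)$. Then $\deg\Sigma\le D^{O(1)}$, and $J'\cap I(\Sigma)^e\subseteq J$ for some $1\le e\le D^{O(1)}$.*

*Proof.* (a) List the associated primes $\mathfrak p_1,\dots,\mathfrak p_s$ of $A/J$ by non-increasing dimension. Put $Q_0=Q$ and $Q_i=\mathfrak b^{m_{\mathfrak p_i}}Q_{i-1}$. We show by induction that none of $\mathfrak p_1,\dots,\mathfrak p_i$ lies in the support of $Q_i$.

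By the induction hypothesis, $(Q_{i-1})_{\mathfrak p_i}$ has no associated prime other than $\mathfrak p_i$. So it has finite length, at most $m_{\mathfrak p_i}$. Since $\mathfrak b$ acts nilpotently on it, $(Q_i)_{\mathfrak p_i}=0$. In the end $Q_s$ has no associated prime, so $Q_s=0$.

(b) We may assume $\Sigma\neq\emptyset$. The minimal primes of $J'/J$ are associated to $A/J$, so (1) bounds $\deg\Sigma$. Choose $p_1,\dots,p_{n+1}$ of degree at most $\deg\Sigma$ with zero set $\Sigma$. Define
$$J_0=J,\qquad e_i=\operatorname{adeg}J_{i-1},\qquad J_i=J_{i-1}+\langle p_i^{e_i}\rangle .$$

We claim that $J'\cap J_i\subseteq J_{i-1}$. Let $f=f'+p_i^{e_i}w$ lie in $J'$, with $f'\in J_{i-1}$. Some power of $p_i$ multiplies $f$ into $J$. Hence some power of $p_i$ kills the class of $w$ in $A/J_{i-1}$. By (a), $p_i^{e_i}w\in J_{i-1}$, which proves the claim.

It follows that $J'\cap J_{n+1}\subseteq J$. Since $\mathbf V(J_{n+1})=\Sigma$, part (a) gives $I(\Sigma)^e\subseteq J_{n+1}$ for $e=\operatorname{adeg}J_{n+1}$. Applying (1) $n+2$ times shows that $e\le D^{O(1)}$. ∎

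We identify a variety with the set of primes containing its ideal, and write $F(\mathfrak p)=\sigma^{-1}(\mathfrak p)$. This operation preserves inclusions and does not increase dimension. The empty set has dimension $-1$. Put
$$I_\infty=\bigcup_j I_j,\qquad \Sigma_j=\operatorname{Supp}(I_\infty/I_j),\qquad Y_j=\overline{F^j(\Sigma_j)} .$$
We follow the dimension of $Y_j$ rather than that of $\Sigma_j$. This is what lets us handle components contracted by $F$.

**Proposition 2.3.** *Let $(F,\mathbf g)$ have degree at most $d$, and let $j,r\ge0$. Let $e\le d^{O(j+1)}$ be the exponent given by Lemma 2.2(b) for $I_j\subseteq I_\infty$.*

*(a) $\Sigma_{j+1}\subseteq\Sigma_j\subseteq X$ and $F(\Sigma_{j+1})\subseteq\Sigma_j$.*

*(b) Suppose $\dim Y_j\le r$. If a prime $\mathfrak q$ of dimension $r$ is periodic under $F$, with least period $\pi$, then $\mathfrak q\notin\Sigma_{j+\pi e^n}$.*

*(c) If $\dim Y_j\le r$, then $\dim Y_{j'}\le r-1$ for some $j'\le d^{O(j+1)}$.*

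*Proof.* (a) The first two inclusions are clear. If $F(\mathfrak p)\notin\Sigma_j$, then $sI_\infty\subseteq I_j$ for some $s$ with $\sigma(s)\notin\mathfrak p$. Since $I_\infty=I_0+\sigma(I_\infty)A$, we get $\sigma(s)I_\infty\subseteq I_{j+1}$. So $\mathfrak p\notin\Sigma_{j+1}$.

(b) The primes $\mathfrak q_i=F^i(\mathfrak q)$ all have dimension $r$. Let $\mathcal O$ be the localization of $A$ at the complement of their union, and let $\mathfrak r=\bigcap_i\mathfrak q_i\mathcal O$. Then $\sigma$ extends to $\mathcal O$, and $\sigma(\mathfrak r)\subseteq\mathfrak r$.

Let $\mathfrak p\in\Sigma_j$ be contained in some $\mathfrak q_i$. The prime $F^j(\mathfrak p)$ is contained in $\mathfrak q_{i+j}$. It lies in $Y_j$, so its dimension is at most $r$. Therefore $F^j(\mathfrak p)=\mathfrak q_{i+j}$, and $\sigma^j(\mathfrak r)\subseteq\mathfrak p\mathcal O$. Intersecting over all such $\mathfrak p$ gives $\sigma^j(\mathfrak r)\subseteq I(\Sigma_j)\mathcal O$. By the choice of $e$,
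$$\sigma^j(I_\infty\mathcal O\cap\mathfrak r^e)\subseteq I_\infty\mathcal O\cap I(\Sigma_j)^e\mathcal O\subseteq I_j\mathcal O.\tag{2}$$

The ring $\mathcal O/\mathfrak r^e$ has length at most $l=\pi e^n$, because each $A_{\mathfrak q_i}$ is regular of dimension at most $n$. The ideals $\mathfrak k_i=I_i\mathcal O+\mathfrak r^e$ satisfy $\mathfrak k_{i+1}=\mathfrak k_0+\sigma(\mathfrak k_i)\mathcal O$, so they increase strictly until they become constant. Hence $I_\infty\mathcal O\subseteq\mathfrak k_l$, that is,
$$I_\infty\mathcal O=I_l\mathcal O+(I_\infty\mathcal O\cap\mathfrak r^e).$$
Applying $\sigma^j$ and using (2), we get $\sigma^j(I_\infty)\subseteq I_{l+j}\mathcal O$. Since $I_\infty=I_j+\sigma^j(I_\infty)A$, it follows that $I_\infty\mathcal O=I_{l+j}\mathcal O$.

(c) Put $\Delta=\max(1,\deg Y_j)$. We have $\deg Y_j\le d^{jn}\deg\Sigma_j$, so $\Delta\le d^{O(j+1)}$. Take $j'=2j+\Delta+\Delta e^n$.

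Suppose some $\mathfrak p\in\Sigma_{j'}$ has $\dim F^{j'}(\mathfrak p)\ge r$. For $j\le i\le j+\Delta$, the prime $F^i(\mathfrak p)$ lies in $Y_j$ by (a), and has dimension at least $r$. So it defines an $r$-dimensional component of $Y_j$. Two of these $\Delta+1$ primes coincide. Thus for some $i\le j+\Delta$, the prime $\mathfrak q=F^i(\mathfrak p)$ has dimension $r$ and period at most $\Delta$. By (a), $\mathfrak q\in\Sigma_{j'-i}\subseteq\Sigma_{j+\Delta e^n}$, which contradicts (b). ∎

**Theorem 2.4.** *Every input of degree at most $d$ with $\dim X=m$ satisfies $N_{\rm id}\le\exp_m(d^{O(1)})$.*

*Proof.* We have $\dim Y_0\le m$. Starting from $j_0=0$, Proposition 2.3(c) gives indices $j_{i+1}\le d^{O(j_i+1)}$ with $\dim Y_{j_i}\le m-i$, up to $i=m+1$. By induction, $j_{i+1}\le\exp_i(d^{O(1)})$. For $j=j_{m+1}$ the set $Y_j$ is empty. Hence $\Sigma_j$ is empty and $I_j=I_\infty$. ∎

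### 2.2 The radical criterion

For runs over $\mathbb C$, one exponential suffices to lower the dimension twice.

**Proposition 2.5.** *Every input of degree at most $d$ with $\dim X=m$ satisfies $N_{\rm rad}\le\exp_{\lfloor m/2\rfloor}(d^{O(1)})$.*

*Proof.* Fix a run $\mathbf a$ of length $T$ over $\mathbb C$, and put $\mathbf a_t=F^t(\mathbf a)$. Say that a variety $V$ has *gap* $L$ if any $L$ consecutive terms of $\mathbf a_0,\dots,\mathbf a_{T-1}$ include a point of $V$.

Suppose $V$ has gap $L$, dimension at most $r$ and degree at most $\Delta$, where $r\geq 0$ and $\Delta\geq1$. We construct a variety $V'$ of dimension at most $r-1$, with gap $L'$ and degree at most $\Delta'$, where
$$L'=(\Delta+1)L,\qquad \Delta'=3L\Delta^3d^{L+1}.$$

Consider the triples $(Z,j,W)$ in which $Z$ is an $r$-dimensional component of $V$, $1\le j\le L$, $W$ is either $X$ or a component of $V$, and $F^j(Z)\not\subseteq W$. For each, choose a polynomial $p$ of degree at most $d\Delta$ that vanishes on $W$ but not on $F^j(Z)$. Let $V'$ be the union of the sets $Z\cap\mathbf V(p\circ F^j)$ and of the components of $V$ of dimension less than $r$. Bézout's inequality gives the degree bound.

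Suppose that $L'$ consecutive terms avoid $V'$. They contain $\Delta+1$ successive visits to $V$, at times $t_0<\dots<t_\Delta$ with $t_{i+1}-t_i\le L$. Let $Z_i$ be a component of $V$ containing $\mathbf a_{t_i}$. It has dimension $r$. By the definition of $V'$,
$$F^{t_{i+1}-t_i}(Z_i)\subseteq Z_{i+1},\qquad F^j(Z_i)\subseteq X\quad\text{for }1\le j\le t_{i+1}-t_i .$$
Two of the $Z_i$ coincide, so the orbit stays in $X$ forever. This contradicts $\mathbf a_T\notin X$. So $V'$ has gap $L'$.

Start with $V=X$, $L_0=1$ and $\Delta_0=d^{O(1)}$, and repeat the construction. By induction, both $\Delta_i$ and $L_{i+1}$ are at most $\exp_{\lfloor i/2\rfloor}(d^{O(1)})$. After $m+1$ steps the variety is empty, so $T<L_{m+1}$. ∎

**Example 1.** When $X$ is a curve, $N_{\rm rad}$ is polynomial in $d$, but $N_{\rm id}$ can be exponential. Let $M\ge2$ and $Q=2^M-1$, and let $\zeta$ be a primitive $Q$th root of unity. Let $\ell_0,\dots,\ell_{M-1}$ be the Lagrange polynomials for the nodes $0,\dots,M-1$. Take
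$$F(z,u,v,s)=\bigl(z+1-M\ell_{M-1}(z),\ \ (1+(\zeta-1)\ell_{M-1}(z))\,u^2,\ \ (1+u)v,\ \ s\bigr),$$
$$\mathbf g=\bigl(z(z-1)\cdots(z-M+1),\ \ v^2,\ \ s^2,\ \ \ell_0(z)(v-s)\bigr).$$
This input has degree $M+1$. The variety $X$ is a union of $M$ lines and $F(X)\subseteq X$, so $N_{\rm rad}=0$.

Now start from $(0,\zeta,\epsilon,\epsilon)$ over $\mathbb C[\epsilon]/\langle\epsilon^2\rangle$. A round of $M$ steps replaces $u$ by $\zeta u$, and multiplies $v$ by
$$\prod_{j=0}^{M-1}(1+u^{2^j})=1+u+\dots+u^Q .$$
This factor is $1$ unless $u=1$, when it is $Q+1$. The run therefore has length $MQ$, and $N_{\rm id}\ge M(2^M-1)$.

## 3 Constructing long chains of ideals

In Example 1, a counter of period $M$ drives a counter of period $2^M-1$. The geometric sum detects when the larger counter returns to $1$. We will stack such counters, and two devices keep the cost to one variable per level. The geometric sums are computed in borrowed variables, which are then restored. The records of when the counters return to $1$ are never read by the computation, so nilpotents can pack them all into one variable.

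### 3.1 Programs and schedules

We use complex variables of two kinds, *registers* and *flags*. There are three kinds of *instructions*:

- **(A)** $x\mathrel{+}=f$, where $x$ is a register or a flag, and $f$ is a polynomial over $\mathbb Q$ of degree at most $2$ in at most two registers other than $x$;
- **(S)** $x\mathrel{*}=\gamma$, where $x$ is a register and $\gamma$ is a root of unity;
- **(M)** $x\mathrel{*}=(x')^{\pm1}$, where $x$ and $x'$ are distinct registers. This is *legal* only when $x'\neq0$.

Instructions (A) and (S) are always legal. No instruction reads a flag to update another variable. A *program* is a finite sequence of instructions, executed from left to right. It is undone by inverting its instructions in reverse order.

A *$(B,M)$-word* is a program written in the form
$$H_0\,B^M\,H_1\,B^M\cdots B^M\,H_q,$$
where $B$ and the $H_i$ are programs and $B^M$ denotes $M$ copies of $B$. The *shape* of a program records the kind of each instruction and the variables it names. The shape of a word is the list of shapes of $B,H_0,\dots,H_q$. It records neither $M$ nor any coefficient.

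**Definition 3.1.** A *schedule* consists of an initial state and a word as above, with $q\ge1$ and $H_q$ nonempty. The word is executed repeatedly. The *period* is $P=qM$. The step from time $t$ to time $t+1$ executes, in this order:

- $H_0$, if $t\equiv0\pmod P$;
- $B$;
- $H_i$, if $t+1\equiv iM\pmod P$ with $1\le i\le q$.

The schedule has *delay* $T$ if its first $T$ steps are legal, and the product of its flags is zero at times $0,\dots,T-1$ and nonzero at time $T$.

### 3.2 Testing a root of unity in borrowed registers

Let $\Phi=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, and let $E(M)$ be the lower left entry of $\Phi^M$. This is the Fibonacci number of index $2M$, so $E(M)\ge(5/2)^{M-1}$.

In this subsection the registers are $x_1,\dots,x_r$, with $r\ge5$, and one more register $u$, which is never modified. Write $\beta=1$ if $u=1$, and $\beta=0$ otherwise.

**Lemma 3.2.** *There is a program $B_*$ on $x_1,\dots,x_4,u$ with the following property. Let $M\ge1$, and let $\mathcal S$ be a finite set of states with $u^{E(M)}=1$. For either sign, some $(B_*,M)$-word is legal on $\mathcal S$ and has there the sole effect $x_2\mathrel{+}=\pm\beta$. Its shape does not depend on $M$ or $\mathcal S$.*

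*Proof.* Write $E=E(M)$. We regard $w_1=x_1+x_2\theta$ and $w_2=x_3+x_4\theta$ as elements of the algebra
$$\mathbb C[\theta]/\langle\theta^2-(u-1)\theta\rangle .$$
An element $x+x'\theta$ is a unit if and only if $x\neq0$ and $x+(u-1)x'\neq0$. Assume for now that $w_1$ and $w_2$ are units.

The program
$$x_3\mathrel{+}=(u-1)x_4;\quad x_2\mathrel{*}=x_3;\quad x_3\mathrel{-}=(u-1)x_4;\quad x_2\mathrel{+}=x_1x_4;\quad x_1\mathrel{*}=x_3$$
is legal and performs $w_1\leftarrow w_1w_2$. By symmetry there is a program for $w_2\leftarrow w_1w_2$. These two and their inverses generate the monomial action of $\mathrm{SL}_2(\mathbb Z)$ on pairs of units.

Let $B_*$ be a program for $\Phi$. We have $\Phi^{-M}=\Omega\Phi^M\Omega^{-1}$ with $\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. So both $\Phi^M$ and $\Phi^{-M}$ are performed by $(B_*,M)$-words of fixed shape.

The element $U=1+\theta$ is a unit, since $u\neq0$. The program $x_2\mathrel{*}=u;\ x_2\mathrel{+}=x_1$ performs $w_1\leftarrow w_1U$. Let $V^\pm$ be the word that applies $\Phi^{-M}$, then $w_1\leftarrow w_1U^{\pm1}$, then $\Phi^M$. If $D$ is the upper left entry of $\Phi^M$, its effect is
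$$(w_1,w_2)\mapsto(w_1U^{\pm D},\,w_2U^{\pm E}).$$
Consequently the word
$$W^\pm:\qquad w_1\leftarrow w_1w_2^{-1};\quad V^\pm;\quad w_1\leftarrow w_1w_2;\quad V^\mp$$
has the sole effect $w_1\leftarrow w_1U^{\pm E}$. Each of these operations sends pairs of units to pairs of units, so the word is legal.

By induction, $U^j=1+(1+u+\dots+u^{j-1})\theta$. As $u^E=1$, we get $U^E=1+E\beta\theta$. Moreover $\theta^2=0$ when $\beta=1$. Hence the effect of $W^\pm$ is $x_2\mathrel{+}=\pm E\beta x_1$.

We now drop the assumption on units. For an integer $c$, consider
$$x_1\mathrel{+}=c;\ \ x_3\mathrel{+}=c;\ \ W^-;\ \ x_1\mathrel{+}=\pm\tfrac1E;\ \ W^+;\ \ x_1\mathrel{-}=c\pm\tfrac1E;\ \ x_3\mathrel{-}=c .$$
The word $W^-$ does not change $(u-1)x_2$. So, for each state of $\mathcal S$, only finitely many $c$ make $w_1$ or $w_2$ a non-unit on entry to $W^-$ or $W^+$. Choose $c$ outside these finite sets. The word is then legal on $\mathcal S$, and its effect is $x_2\mathrel{+}=\pm\beta$. ∎

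This test lets us execute any program conditionally, without further registers.

**Proposition 3.3.** *Let $M$ and $\mathcal S$ be as in Lemma 3.2. Let $\Pi$ be a program that does not involve $u$ and is legal at the states of $\mathcal S$ with $u=1$. There is a $(B_*,M)$-word $[\Pi]$, legal on $\mathcal S$, that acts there as $\Pi$ if $u=1$ and as the identity otherwise. Its shape depends only on that of $\Pi$. Its instructions (S) use only constants from the instructions (S) of $\Pi$ and their inverses.*

*Proof.* We may concatenate such words, choosing each one for the finite set of states at which it is entered. So it suffices to treat a single instruction. All auxiliary registers below are taken among $x_1,\dots,x_r$.

*Instructions (A).* Let $a$ be a register different from $x$, and let $\varphi,\psi$ depend on neither $x$ nor $a$. Then
$$x\mathrel{-}=\varphi a;\qquad a\mathrel{+}=\psi;\qquad x\mathrel{+}=\varphi a;\qquad a\mathrel{-}=\psi$$
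has the sole effect $x\mathrel{+}=\varphi\psi$. This is the commutator identity used in [6]. We apply it three times.

1. With $a=x_2$, $\varphi=\pm1$ and $\psi=\beta$, Lemma 3.2 gives $x\mathrel{+}=\pm\beta$ also for $x\ne x_2$.
2. Let $x'\neq x$ be a register. With $a\notin\{x,x'\}$, $\varphi=\pm x'$ and $\psi=\beta$, step 1 gives $x\mathrel{+}=\pm\beta x'$.
3. With $a\neq x$ not occurring in $f$, $\varphi=\beta$ and $\psi=f$, step 2 gives $x\mathrel{+}=\beta f$.

This settles (A). An even permutation $\rho$ of the contents of $x_1,\dots,x_r$ is a product of transvections, which are instructions (A). So we also obtain $[\rho]$.

*Instructions (M).* Consider $x\mathrel{*}=(x')^{\varepsilon}$ with $\varepsilon=\pm1$. Choose three further registers $a,b,x''$. Let $\rho$ exchange $a$ with $b$ and $x'$ with $x''$, and put
$$C^\pm:\qquad [\rho];\quad b\mathrel{*}=(x'')^{\pm\varepsilon};\quad[\rho].$$
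If $\beta=0$, this performs $b\mathrel{*}=(x'')^{\pm\varepsilon}$. If $\beta=1$, it performs $a\mathrel{*}=(x')^{\pm\varepsilon}$. Choose an integer $c$ such that $a+c$ and $x''+c$ are nonzero on $\mathcal S$, and take
$$a\mathrel{+}=c;\ \ x''\mathrel{+}=c;\ \ x\mathrel{*}=a^{-1};\ \ C^+;\ \ x\mathrel{*}=a;\ \ C^-;\ \ a\mathrel{-}=c;\ \ x''\mathrel{-}=c .$$
If $\beta=0$, this word is legal and acts as the identity. If $\beta=1$, then $x'\neq0$ by hypothesis, so it is legal and performs $x\mathrel{*}=(x')^\varepsilon$.

*Instructions (S).* For $x\mathrel{*}=\gamma$, use the same word with any register $x'\ne x$, and replace $b\mathrel{*}=(x'')^{\pm\varepsilon}$ by $b\mathrel{*}=\gamma^{\pm1}$. ∎

### 3.3 Stacking counters

We can now simulate a schedule by one of exponentially shorter period.

**Lemma 3.4.** *Consider a schedule with $r\ge5$ registers, $k$ flags, period $P=qM$ and delay $T$. Suppose that $P$ divides $E(M')$. Then there is a schedule given by a $(B_*,M')$-word, with $r+1$ registers, $k+1$ flags and delay at least $T$. Its shape depends only on the shape of the given schedule.*

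*Proof.* Let the given word be $H_0B^MH_1\cdots B^MH_q$. Put $\zeta=e^{2\pi\mathrm i/P}$ and $\omega=\zeta^M=e^{2\pi\mathrm i/q}$. Add a register $u$ and a flag $y$, both with initial value $1$. The new word is
$$y\mathrel{-}=1;\ \ [H_0];\ \ B;\ \ u\mathrel{*}=\zeta;\ \ \bigl(u\mathrel{*}=\omega^{-1};\ [H_1]\bigr);\ \dots;\ \bigl(u\mathrel{*}=\omega^{-1};\ [H_q]\bigr);\ \ y\mathrel{+}=1 .$$
It contains a block $B_*^{M'}$, because $H_q$ is nonempty. Let $P'$ be its period.

Suppose the word is entered with $u=\zeta^t$ and with the old variables in their state at time $t<T$. Then $[H_0]$ is entered with $u=\zeta^t$, and for $i\ge1$, $[H_i]$ is entered with $u=\zeta^{t+1-iM}$. These values satisfy $u^{E(M')}=1$, and they equal $1$ exactly when the old schedule executes the corresponding program. As $t$ ranges over $0,\dots,T-1$, each bracket is entered at finitely many states, all determined by the old schedule. We choose it by Proposition 3.3 for that set.

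The word therefore performs one step of the old schedule, legally. Since $\omega^q=1$, it leaves $u=\zeta^{t+1}$. By induction, the old variables at the new time $tP'$ have their values from the old time $t$, for all $t\le T$. The flag $y$ is $1$ at multiples of $P'$ and $0$ at all other times. So the new delay is $TP'$. ∎

**Proposition 3.5.** *For each $K\ge1$ there are positive integers $q,\kappa,\nu$ with the following property. For every sufficiently large multiple $M$ of $\kappa$, there is a schedule with $K+5$ registers, $K+1$ flags, period $qM$, at most $\nu$ instructions per step, and delay at least $\exp_K(M)$.*

*Proof.* Begin with five registers and one flag $y$, all zero. Take $q_0=1$, let $B$ and $H_0$ be empty, and let $H_1$ be $y\mathrel{+}=1$. With block length $M_0$, this schedule has delay $M_0$.

We will apply Lemma 3.4 $K$ times, with block lengths $M_1,\dots,M_K$. The successive shapes do not depend on these lengths. They determine the numbers of blocks $q_1,\dots,q_K$, and a bound $\nu$ on the number of instructions in a step of the last schedule.

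It remains to choose the $M_j$. Let $\operatorname{ord}(a)$ be the order of $\Phi$ modulo $a$. If $\operatorname{ord}(a)$ divides $M$, then $a$ divides $E(M)$. Put $\kappa_0=1$ and $\kappa_{j+1}=\operatorname{ord}(q_j\kappa_j)$, and set $\kappa=\kappa_K$ and $q=q_K$. Define
$$M_K=M,\qquad M_j=E(M_{j+1})/q_j\quad(j=K-1,\dots,0).$$
By downward induction, $M_j$ is an integer multiple of $\kappa_j$. The period $q_jM_j$ equals $E(M_{j+1})$, so Lemma 3.4 applies at each stage. For large $M$ we have $M_j\ge2^{M_{j+1}}$ for all $j<K$. Hence $M_0\ge\exp_K(M)$. ∎

### 3.4 From schedules to polynomial loops

We remove the divisions and the dependence on time, and store all flags in one variable.

**Lemma 3.6.** *Consider a schedule with $r$ registers, $k\ge2$ flags, period $P$, delay $T\geq 1$ and at most $\nu$ instructions per step. There is an input in $r+5$ variables, of degree at most $P+2^\nu+k2^{k-1}$, with $N_{\rm rad}=0$ and $N_{\rm id}\ge T$. Its guard consists of powers of three variables. Its coefficients lie in the field generated by the constants of the instructions (S).*

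*Proof.* Write the registers as $\xi_i/h$ and the flags as $\eta_i/h$. Each instruction lifts to a polynomial map of degree at most $2$ in $(\xi,h,\eta)$:

- for $x\mathrel{+}=f$, multiply all coordinates by $h$ and add $h^2f(\xi/h)$ to the target;
- for $x\mathrel{*}=\gamma$, multiply the target by $\gamma$;
- for $x_i\mathrel{*}=x_j$, multiply $\xi_i$ by $\xi_j$ and all other coordinates by $h$;
- for $x_i\mathrel{*}=x_j^{-1}$, multiply $\xi_i$ by $h$ and all other coordinates by $\xi_j$.

A legal instruction keeps $h$ nonzero. By composition, the step taken at times $t\equiv j\pmod P$ lifts to a map of degree at most $2^\nu$ of the form
$$(\xi,h)\leftarrow G_j(\xi,h),\qquad \eta_i\leftarrow\lambda_j(\xi,h)\,\eta_i+\mu_{j,i}(\xi,h)\quad(1\le i\le k).\tag{3}$$
The multiplier $\lambda_j$ is the same for all flags.

Put $\delta=2^{k-1}$, and define monomials of degree $\delta$ by
$$\epsilon_i=s_1^{2^{i-1}}s_2^{\delta-2^{i-1}}\qquad(1\le i\le k).$$
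Let $\ell_0,\dots,\ell_{P-1}$ be the Lagrange polynomials for the nodes $0,\dots,P-1$. The map $F$ acts on the $r+5$ variables $(\xi,h,z,v,s_1,s_2)$. It fixes $s_1$ and $s_2$, and performs simultaneously
$$\begin{aligned}
z&\leftarrow z+1-P\,\ell_{P-1}(z),\\
(\xi,h)&\leftarrow\sum_j\ell_j(z)\,G_j(\xi,h),\\
v&\leftarrow\sum_j\ell_j(z)\Bigl(\lambda_j(\xi,h)\,v+\sum_i\epsilon_i\,\mu_{j,i}(\xi,h)\Bigr).
\end{aligned}$$
The guard is $\mathbf g=(v^k,\ s_1^{k\delta},\ s_2^{k\delta})$. The degree bound is immediate. The variety $X=\{v=s_1=s_2=0\}$ is mapped into itself, since every $\epsilon_i$ vanishes on it. Thus $N_{\rm rad}=0$.

Let $\epsilon=\epsilon_1\cdots\epsilon_k$. Let $R$ be the quotient of $\mathbb C[s_1,s_2]$ by the ideal generated by all monomials of degree $k\delta$ other than $\epsilon$. Then $\epsilon\neq0$ in $R$. The exponent of $s_1$ in $\epsilon$ is $2^k-1$, which lies strictly between $0$ and $k\delta$. So $s_1^{k\delta}=s_2^{k\delta}=0$ in $R$.

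A product of $k$ of the $\epsilon_i$ equals $\epsilon$ only if its factors are distinct. Indeed, a sum of $k$ powers of two with a repeated term has fewer than $k$ ones in binary, so it is not $2^k-1$. Hence, for all $\eta_1,\dots,\eta_k\in\mathbb C$,
$$\Bigl(\sum_i\epsilon_i\eta_i\Bigr)^k=k!\,\eta_1\cdots\eta_k\,\epsilon\quad\text{in }R.\tag{4}$$

Run $F$ over $R$, starting with $z=0$, $h=1$ and $v=\sum_i\epsilon_i\eta_i$, where $(\xi,\eta)$ is the initial state of the schedule. The variables $s_1,s_2$ hold their own classes in $R$. By induction, at each time $t\le T$ the variable $z$ equals $t\bmod P$, the pair $(\xi,h)$ is given by (3), and $v=\sum_i\epsilon_i\eta_i$ with $\eta$ given by (3).

By (4), $v^k$ is $k!\,h^k\epsilon$ times the product of the flags, and $h$ is a nonzero complex number. So this is a run of length $T$, and Lemma 2.1 gives $N_{\rm id}\ge T$. ∎

The main result follows.

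**Theorem 3.7.** *For every $n\ge11$ there is $c>0$ with the following property. For all sufficiently large $d$, there is an input in $n$ variables, of degree at most $d$ and with coefficients in a cyclotomic field, such that*
$$N_{\rm rad}=0\qquad\text{and}\qquad N_{\rm id}\ge\exp_{n-10}(cd).$$

*Proof.* Put $K=n-10$, and take $q,\kappa,\nu$ from Proposition 3.5. Let $M$ be the largest multiple of $\kappa$ with $qM+2^\nu+(K+1)2^K\le d$. For large $d$ we have $M\ge d/(2q)$. Apply Lemma 3.6 to the resulting schedule, which has $r=K+5$ registers and $k=K+1$ flags. ∎

**Remark 1.** The gap persists when the initial ideal is prime. Add three variables, assign to them at each step the values of the three guard polynomials, and use these variables as the new guard. The new input has $n+3$ variables and a linear guard. It has $N_{\rm rad}=1$. Starting the new variables at zero extends the run above by one step.

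## 4 Applications and further results

### 4.1 Comparing the worst cases

Let $h_{\rm id}(n)$ be the least $h$ such that $N_{\rm id}\le\exp_h(d^{O(1)})$ for all $d$ and all complex inputs of degree at most $d$ in $n$ variables. Define $h_{\rm rad}(n)$ in the same way.

**Corollary 4.1.** *For $n\ge11$,*
$$n-10\le h_{\rm id}(n)\le n-1,\qquad \lfloor n/2\rfloor-4\le h_{\rm rad}(n)\le\lfloor(n-1)/2\rfloor .$$
*In particular, $h_{\rm id}(n)>h_{\rm rad}(n)$ for $n\ge20$, and $h_{\rm id}(n)/h_{\rm rad}(n)\to2$.*

*Proof.* Theorems 2.4 and 3.7 and Proposition 2.5 give everything except the lower bound on $h_{\rm rad}$. For that bound, take $K=\lfloor n/2\rfloor-4$ in Proposition 3.5. Interpolate the maps (3) in $z$ as before, but keep the flags as separate variables, and use the guard $\eta_1\cdots\eta_{K+1}$. This input has $2K+8\le n$ variables, and a run over $\mathbb C$ of length at least $\exp_K(cd)$. Add an unused variable if $n$ is odd. ∎

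### 4.2 Truncated invariant ideals

The algorithm TruncatedInvariant [1, Theorem 3.5] finds the invariants of degree at most $d$ for all initial values at once. It applies InvariantSet to the *extended input*, whose map is $(\mathbf x,\mathbf y)\mapsto(F(\mathbf x),\mathbf y)$ and whose guard is $\sum_{|\alpha|\le d}y_\alpha\mathbf x^\alpha$. Although this input has $n+\binom{n+d}{d}$ variables, the same separation holds in terms of $n$.

**Proposition 4.2.** *If $F$ has $n$ variables and degree at most $d$, its extended input has $N_{\rm rad}\le\exp_{\lfloor(n-1)/2\rfloor}(d^{O(1)})$. For the maps of Theorem 3.7, it has $N_{\rm id}\ge\exp_{n-10}(cd)$.*

*Proof.* The variables $\mathbf y$ are constant along a run. So a run of the extended input over $\mathbb C$ is a run of $F$ for one nonconstant guard of degree at most $d$, and Proposition 2.5 bounds its length. For the second claim, give $\mathbf y$ the coefficients of $v^k$ and use the run constructed in Lemma 3.6. ∎

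### 4.3 Loops with rational coefficients

The algorithms of [1] work over any cyclotomic field, but they are stated over $\mathbb Q$. There we can move the roots of unity into the initial state.

**Proposition 4.3.** *For every $n\ge13$ there is $c>0$ such that, for all sufficiently large $d$, some input over $\mathbb Q$ in $n$ variables and of degree at most $d$ has*
$$N_{\rm rad}=0\qquad\text{and}\qquad N_{\rm id}\ge\exp_{\lfloor(n-11)/2\rfloor}(cd).$$

*Proof.* Take the schedule of Proposition 3.5 with $K=\lfloor(n-11)/2\rfloor$. Its instructions (S) use only the constants $\zeta_j^{\pm1}$ and $\omega_j^{\pm1}$, for $0\le j<K$, introduced by Lemma 3.4. Each $\omega_j$ is a power of $e^{2\pi\mathrm i/Q}$, where $Q=q_0\cdots q_{K-1}$ depends only on $K$.

Add $K+1$ registers that are never modified, holding $\zeta_0,\dots,\zeta_{K-1}$ and $e^{2\pi\mathrm i/Q}$. Replace each instruction (S) by at most $Q$ instructions (M). Lemma 3.6 now gives an input over $\mathbb Q$ in $2K+11$ variables. Add an unused variable if needed, and choose $M$ as in Theorem 3.7. The stopping times are the same whether the ideals are taken over $\mathbb Q$ or over $\mathbb C$. ∎

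**Remark 2.** Our bounds count iterations in terms of $n$ and $d$. The examples involve very large denominators and roots of unity of very large order, so they are not lower bounds in terms of bit size. The height in Proposition 4.3 is also below that in Proposition 2.5. We do not know whether the worst-case heights of the two criteria differ over $\mathbb Q$.
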